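\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Zint}{\mathbb{Z}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\lD}{\log(1/\Delta)}

\begin{document}

\title{Time Resolution Scaling of Spike-Train Entropy under Gaussian Input:\\
Firing Rate, Bandwidth, and Aliasing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The entropy rate of a binned spike train diverges as the bin size $\Delta$ shrinks, and the rate of divergence has been proposed as a probe of mechanism. We determine this rate for model neurons in an ergodic steady state, driven by continuously differentiable Gaussian input with a spectral density. If $\mu$ is the firing rate and $A$ is the set of frequencies at which the density is positive, the entropy rate grows as $\min(\mu,|A|)\log(1/\Delta)$. We prove this for every $A$ for threshold-crossing neurons and for perfect and leaky integrate-and-fire neurons without a refractory period. For one-dimensional nonlinear integrate-and-fire neurons, with or without a refractory period, we prove it whenever $A$ contains or is contained in $[-\mu/2,\mu/2]$. The same law holds with an independent stimulus held fixed. It therefore gives the divergence rate of the stimulus--response information and the limiting coding efficiency. For the threshold-crossing neuron we also show that, to logarithmic accuracy, weak broadband noise stops the growth of information when the bin size reaches the noise amplitude. The main step is a general position theorem: an ergodic point process that loses samples to aliasing has an entropy divergence rate strictly below its rate of independent samples.
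\end{abstract}

\maketitle

\section{Introduction}

How much more does a spike train say when it is read with a finer clock? MacKay and McCulloch \cite{MM} gave the ceiling: each halving of the time bin adds at most one bit per spike. Recordings from motion-sensitive neurons in the fly show that both the entropy of a spike train and its information about the stimulus keep growing at millisecond and submillisecond resolution \cite{Strong,Nemenman}. Interpreting such curves requires knowing what sets their slopes.

Marzen, DeWeese, and Crutchfield \cite{MDC}, following Gaspard and Wang \cite{GW}, proposed treating these slopes as measurements in their own right. For renewal spike trains they found that the entropy rate at bin size $\Delta$ grows as $\mu\lD$, where $\mu$ is the firing rate. They read a smaller coefficient as a sign of correlated interspike intervals. They also asked how far such scaling is independent of the spiking mechanism, and named stimulus--response information as the larger goal.

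Correlation alone does not lower the coefficient. If each interval has a uniformly bounded density given the past, each spike costs $\lD-O(1)$ nats, and the coefficient is $\mu$. This applies even to an alternating renewal process with bounded interval densities. (The smaller coefficient given for that process in the April 2015 version of Ref.~\cite{MDC} is its rate of cycles, and a cycle has two spikes.) Two questions thus remain. What sets the coefficient when the firing rate does not? And how much of the divergent entropy is about the stimulus?

We answer both for standard model neurons in an ergodic steady state, driven by continuously differentiable Gaussian input with a spectral density. The coefficient is the smaller of the firing rate and the total bandwidth that the input occupies. For threshold-crossing neurons, and for linear integrate-and-fire neurons without a refractory period, the occupied frequencies may form any measurable set. For nonlinear or refractory integrate-and-fire neurons we require that this set contain, or be contained in, the band $[-\mu/2,\mu/2]$. Low-pass inputs always meet this requirement.

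Each side of the minimum has a precedent. The coefficient is the firing rate for point processes with a well-behaved conditional intensity \cite{Papangelou} and for renewal models of neurons \cite{SZ,MDC}. Geiger and Koch \cite{GK} showed that it is the occupied bandwidth for a Gaussian sequence quantized in amplitude on a fixed clock. The idea of comparing a count of crossings with a count of degrees of freedom is also familiar \cite{ZCW}. Sampling theory supplies Landau's necessary density \cite{Landau}, Logan's theorem on zero crossings within an octave \cite{Logan}, and recovery from spike times when every interspike interval is shorter than the Nyquist interval \cite{LT,NKE}. Completeness of exponentials has been proved for specially constructed sets \cite{OU,BFLT} and for the sine process \cite{Ghosh}. To our knowledge, none of this work determines the entropy of a spike train generated by a band-limited input.

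The difficulty is that a neuron's sampling times are chosen by the signal it samples. Their randomness cannot be assumed, since it is the quantity to be computed. Nor is it enough to count spikes: a regular train confuses frequencies that differ by its rate, and so can take fewer independent samples than the count suggests. We show that such aliasing forces the entropy coefficient strictly below the rate of independent samples. For threshold-crossing and linear neurons the coefficient is at least that rate. Hence their spike trains do not alias.

Section \ref{sec:bg} fixes the models and information measures. Section \ref{sec:law} states the entropy law, and Sec.~\ref{sec:alias} explains how aliasing is excluded. Section \ref{sec:info} turns to stimulus information and to the effect of a noise floor. Section \ref{sec:end} lists what remains open. The appendices contain the proofs.

\section{Background}
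\label{sec:bg}

A spike train is a simple stationary point process $Z\subset\mathbb R$ with rate $0<\mu<\infty$. We write $t^-$ for the spike preceding $t\in Z$. The \emph{density} of a stationary selection of spikes is its expected number in $[0,1)$. Logarithms are natural, $|A|$ is Lebesgue measure, and frequencies are in cycles per unit time.

Let $\NN^\Delta_L$ list the numbers of points of $Z\cap[0,L)$ in the bins $[k\Delta,(k+1)\Delta)$. For a shift-invariant $\sigma$-field $\GG$, subadditivity gives the limit
\begin{equation*}
h(\Delta|\GG)=\lim_{L\to\infty}L^{-1}H[\NN^\Delta_L|\GG].
\end{equation*}
Three versions concern us, as in Ref.~\cite{Strong}.
\begin{itemize}
\item How variable is the train? This is the \emph{entropy rate} $h(\Delta)$, with no conditioning.
\item How variable is it when a stimulus $S$ is replayed? This is the \emph{noise entropy rate} $h(\Delta|S)$, conditioned on the whole path of $S$.
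\item How much does it convey? This is the \emph{information rate} $i(\Delta)=h(\Delta)-h(\Delta|S)$. The ratio $i/h$ is the \emph{coding efficiency}.
\end{itemize}

A bin of size $\Delta$ meets at most $2+\Delta/\Delta'$ bins of size $\Delta'$. Therefore
\begin{equation}
H[\NN^{\Delta'}_L|\NN^\Delta_L]\le \mu L\log(2+\Delta/\Delta').
\label{eq:refine}
\end{equation}
It follows that coefficients of $\lD$ can be computed along $\Delta=2^{-n}$ in any unit of time. A change of unit multiplies entropy rates, firing rates, and bandwidths by the same factor. Equation (\ref{eq:refine}) also gives the MacKay--McCulloch bound
\begin{equation}
h(\Delta|\GG)\le\mu\lD+O(1),
\label{eq:MM}
\end{equation}
with a remainder that is uniform over bounded $\mu$.

We use the Abramov--Rokhlin chain rule \cite{Down}. For jointly stationary discrete sequences $\alpha,\beta$ with finite one-symbol entropies, the entropy rates satisfy
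\begin{equation}
h(\alpha,\beta|\GG)=h(\alpha|\GG)+h(\beta|\alpha,\GG),
\label{eq:chain}
\end{equation}
where the last term conditions on the entire two-sided sequence $\alpha$.

The input to the neuron is $J=X+S$. Here $X$ is a centered stationary Gaussian process with spectral density $f$:
\begin{equation*}
\Ex X(0)X(t)=\int f(\xi)e^{2\pi i\xi t}\,d\xi,\qquad A=\{\xi:f(\xi)>0\}.
\end{equation*}
The set $A$ is symmetric, and $|A|$ may be infinite. A low-pass input with cutoff $B$ has $A=(-B,B)$ and $|A|=2B$. The process $S$ is independent of $X$, need not be Gaussian, and includes any constant bias.

A \emph{threshold-crossing neuron} \cite{Jung,Tch} satisfies
\begin{equation}
J(t)=\theta\quad\text{for all }t\in Z.
\label{eq:cross}
\end{equation}
The spikes may be all upward crossings, all crossings, or any stationary selection of them. An \emph{integrate-and-fire neuron} satisfies, for all $t\in Z$,
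\begin{equation}
V(t^-+\tau)=0,\qquad V'=F(V)+J\ \text{ on }[t^-+\tau,t],\qquad V(t)=\theta .
\label{eq:IF}
\end{equation}
Here $0<\theta<\infty$, the refractory period is $\tau\ge0$, and $F$ is locally Lipschitz. This covers the perfect, leaky, quadratic, and exponential models with finite threshold and reset. We call the neuron \emph{linear} if $\tau=0$ and $F(V)=-\lambda V$ with $\lambda\ge0$.

\emph{Standing assumptions.} The triple $(X,S,Z)$ is jointly stationary and ergodic. Both $X$ and $S$ have $C^1$ paths. The variable $J(0)$ has a bounded density, which is automatic unless $X=0$.

Like Ref.~\cite{MDC}, we take the steady state as given. For upward crossings of a Gaussian input it exists automatically, with $\mu$ given by Rice's formula. For the perfect integrator with ergodic input of positive mean, one can place spikes where $\sup_{s\le t}\int_0^sJ$ first reaches the levels of a uniformly shifted lattice of spacing $\theta$, and take an ergodic component. We never need the steady state to be unique.

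One device recurs. If $f_1$ is even and $0\le f_1\le f$, we can enlarge the probability space so that $X=X_1+X_2$, where $X_1$ is Gaussian with spectral density $f_1$ and $X_1,X_2,S$ are independent. To do so, draw $X_1$ from its conditional law given $X$. Joint stationarity is preserved, and
\begin{equation}
h(\Delta)\ge h(\Delta|S)\ge h(\Delta|\GG),\qquad \GG=\sigma(X_2,S).
\label{eq:split}
\end{equation}

\section{Spike-Limited and Bandwidth-Limited Entropy}
\label{sec:law}

Our main result identifies the divergence rate.

\begin{theorem}
\label{thm:main}
Adopt the standing assumptions.

(a) For a threshold-crossing neuron or a linear integrate-and-fire neuron, and for every spectral density $f$,
\begin{equation}
\lim_{\Delta\to0}\frac{h(\Delta|S)}{\lD}=\min(\mu,|A|).
\label{eq:law}
\end{equation}

(b) For every integrate-and-fire neuron (\ref{eq:IF}),
\begin{equation*}
\bigl|A\cap[-\mu/2,\mu/2]\bigr|\le\liminf_{\Delta\to0}\frac{h(\Delta|S)}{\lD}
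\le\limsup_{\Delta\to0}\frac{h(\Delta|S)}{\lD}\le\min(\mu,|A|).
\end{equation*}
In particular, Eq.~(\ref{eq:law}) holds if, up to null sets, $A$ contains or is contained in $[-\mu/2,\mu/2]$.
\end{theorem}

Taking $S$ constant gives the unconditional entropy rate. Appendix \ref{app:upper} proves the upper bound in both parts, and App.~\ref{app:nonlinear} proves the lower bound in (b). The lower bound in (a) is the subject of the next section.

Where Eq.~(\ref{eq:law}) applies there are two regimes. If $\mu\le|A|$, the train is \emph{spike-limited} and attains the MacKay--McCulloch slope. This includes every input whose spectral density is positive almost everywhere, however slowly its correlations decay. If $\mu>|A|$, the train is \emph{bandwidth-limited}, and additional spikes add nothing to the slope. For example, let a neuron fire at $100$ Hz under low-pass input with cutoff $20$ Hz. On average, successive halvings of the bin add $40$ bits per second, not $100$. This is so for the perfect, leaky, and quadratic models alike.

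The law is a form of the information universality sought in Ref.~\cite{MDC}. The membrane dynamics, the input power, and the shape of the spectrum on $A$ affect the slope only through the firing rate. Within this model class, a slope below the firing rate measures the bandwidth of the input.

\section{Aliasing and General Position}
\label{sec:alias}

We first define the rate at which a point process takes independent samples. Let $A_0$ be a bounded symmetric set of positive measure. Choose the unit of time so that $|2\pi\xi|\le1/2$ on $A_0$. Let $\PW$ be the space of complex $L^2$ functions whose Fourier transform vanishes off $A_0$. Restriction to the integers embeds $\PW$ isometrically in $\ell^2(\Zint)$. Set
\begin{equation}
W=\{U\in\PW: U(t)=0\text{ for all }t\in Z\},\qquad
r=|A_0|-\Ex\,P_W(0,0),
\label{eq:rank}
\end{equation}
where $P_W$ is the orthogonal projection of $\ell^2(\Zint)$ onto $W$. The space $\PW$ has $|A_0|$ dimensions per unit time, and $\Ex P_W(0,0)$ counts those that the samples miss. We call $r$ the \emph{sampling rank}.

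Always $r\le\min(\mu,|A_0|)$; see App.~\ref{app:dim}. We say that $Z$ \emph{aliases} if the inequality is strict. For instance, the rank of a periodic train is the measure of $A_0$ reduced modulo $\mu$, which can be smaller than both $\mu$ and $|A_0|$.

Each spike of a threshold-crossing or linear neuron reveals the value of a linear functional of the input. Independent samples therefore cost entropy.

\begin{proposition}
\label{prop:lower}
In the setting of Theorem \ref{thm:main}(a), if $f$ is bounded below by a positive constant on $A_0$, then $\liminf_{\Delta\to0}h(\Delta|S)/\lD\ge r$.
\end{proposition}

The opposing bound involves no neuron and no Gaussian process.

\begin{theorem}
\label{thm:gp}
Let $Z$ be any stationary ergodic simple point process with rate $0<\mu<\infty$. If $r<\min(\mu,|A_0|)$, then
\begin{equation*}
\limsup_{\Delta\to0}\frac{h(\Delta)}{\lD}<r .
\end{equation*}
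\end{theorem}

These are proved in Apps.~\ref{app:lower} and \ref{app:gp}. Together they give the lower bound in Theorem \ref{thm:main}(a). Indeed, if $|A|>0$, take $A_0=\{\xi:|\xi|\le k,\ f(\xi)\ge1/k\}$ with $k$ large. Since $h(\Delta)\ge h(\Delta|S)$, aliasing would make the two results contradict each other. Hence $r=\min(\mu,|A_0|)$. Apply Proposition \ref{prop:lower} again and let $k\to\infty$.

The reason for Theorem \ref{thm:gp} is geometric. Aliasing means that the samples obey linear relations although some signals go undetected. Resampling the spike times within very small bins preserves the law of $Z$, so it must preserve this situation. That restricts the directions in which spikes can move. We show that the permitted directions have dimension at most $r$ per unit time, and that equality would force a linear relation among finitely many exponentials.

The model for this argument is Castelnuovo's general position theorem for hyperplane sections of a curve \cite{ACGH}. Its equality case resembles the linear form of Kneser's theorem \cite{HLX}. Computing a dimension by adding entropy increments across scales is a standard method in fractal geometry \cite{HS}.

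\section{Stimulus Information}
\label{sec:info}

Now let $J=b+X_{\rm s}+X_{\rm n}$, with a constant bias, a nonzero stimulus, and a noise. Assume that $X_{\rm s}$ and $X_{\rm n}$ are independent centered Gaussian processes with $C^1$ paths and spectral densities, and that $(X_{\rm s},X_{\rm n},Z)$ is stationary and ergodic. Let $A_{\rm s}$ and $A_{\rm n}$ be the sets on which the densities are positive. Applying Theorem \ref{thm:main} once with $S=b$ and once with $S=b+X_{\rm s}$ gives the following.

\begin{corollary}
\label{cor:info}
For a threshold-crossing or linear integrate-and-fire neuron,
\begin{align*}
\lim_{\Delta\to0}\frac{i(\Delta)}{\lD}&=\min(\mu,|A_{\rm s}\cup A_{\rm n}|)-\min(\mu,|A_{\rm n}|),\\
\lim_{\Delta\to0}\frac{i(\Delta)}{h(\Delta)}&=1-\frac{\min(\mu,|A_{\rm n}|)}{\min(\mu,|A_{\rm s}\cup A_{\rm n}|)} .
\end{align*}
The same holds for every integrate-and-fire neuron (\ref{eq:IF}) if each of $A_{\rm n}$ and $A_{\rm s}\cup A_{\rm n}$ contains or is contained in $[-\mu/2,\mu/2]$. This is the case when stimulus and noise are both low-pass.
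\end{corollary}

So in these models the information has a positive logarithmic slope exactly when two conditions hold. The stimulus must occupy frequencies that the noise does not, and the firing rate must exceed the noise bandwidth. The noise power matters only through $\mu$. For example, take $\mu=100$ Hz, a stimulus cut off at $200$ Hz, and a noise cut off at $25$ Hz. The limiting efficiency is $1/2$, whatever the signal-to-noise ratio.

Physical spectra have a noise floor, and Corollary \ref{cor:info} then gives slope zero. The next result shows, for the threshold-crossing neuron, that the bandwidth law still governs the resolutions above the floor.

\begin{theorem}
\label{thm:floor}
Let $X_{\rm s},X_{\rm n}$ be as above, and suppose that $X_{\rm n}$ has a continuous, strictly positive spectral density. Let $Z_\epsilon$ consist of all upward crossings of $\theta$ by $X_{\rm s}+\epsilon X_{\rm n}$, and let $\mu$ be the rate of $Z_0$. As $\Delta\to0$ and $\epsilon\to0$ in any manner,
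\begin{align*}
h_\epsilon(\Delta|X_{\rm s})&=\mu\log\max(1,\epsilon/\Delta)+o(\lD),\\
i_\epsilon(\Delta)&=\min(\mu,|A_{\rm s}|)\,\log\frac1{\max(\Delta,\epsilon)}+o(\lD).
\end{align*}
\end{theorem}

The proof is in App.~\ref{app:floor}. For this model, and to logarithmic accuracy, the theorem answers the closing question of Ref.~\cite{MDC} about how small the bin should be. Down to $\Delta\approx\epsilon$, the entropy grows with slope $\min(\mu,|A_{\rm s}|)$ and all of the growth is stimulus information. Below that scale it grows with slope $\mu$ and all of the growth is noise.

\section{Conclusions}
\label{sec:end}

For the Gaussian-driven neurons and spectra covered by Eq.~(\ref{eq:law}), the divergence rate of spike-train entropy is the smaller of the firing rate and the input bandwidth. The same law governs the noise entropy, and so fixes the divergent part of the stimulus information. A deficit relative to the firing rate thus has a definite meaning in these models: the neuron fires more spikes than its input has degrees of freedom.

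Three matters remain open. For nonlinear or refractory neurons with a general multiband input, we have only the two bounds of Theorem \ref{thm:main}(b). Our remainders are $o(\lD)$, so we neither identify a nondivergent term nor say how soon the limiting slope appears. Finally, we have not tested whether limited bandwidth explains the slopes seen in recordings. That could be done by varying the stimulus cutoff at a fixed firing rate.

\appendix

\section{Describing the spikes through the input}
\label{app:upper}

By Eq.~(\ref{eq:MM}), the upper bound in Theorem \ref{thm:main} reduces to $\limsup h(\Delta|S)/\lD\le|A|$ for $|A|<\infty$. We describe the input to accuracy $\Delta$ and show that most spikes then cost a bounded amount.

\emph{The input.} Fix $\eta>0$ and put $\sigma=\Delta^{1+\eta}$. Let $Y$ be the observation of $X$ on $[0,L]$ in independent white noise of spectral density $\sigma^2$. The Gaussian channel formula \cite{Pinsker} and Jensen's inequality give
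\begin{equation}
\lim_{L\to\infty}\frac{I[X;Y]}{L}=\frac12\int_A\log\Bigl(1+\frac f{\sigma^2}\Bigr)d\xi\le(1+\eta)|A|\lD+O(1).
\label{eq:channel}
\end{equation}
Put $e=X-\Ex[X|Y]$ and $\hat J=J-e$, so that $\hat J$ is a function of $(S,Y)$. The error variance for estimating $X(t)$ from observations on $[t-b,t+b]$ decreases, as $b\to\infty$, to the Wiener smoothing error $\int f\sigma^2/(f+\sigma^2)\le\sigma^2|A|$. Hence there is $b=b(\Delta)$ such that $\Ex e(t)^2\le2\sigma^2|A|$ on $[b,L-b]$. Also $\Ex e'(t)^2\le\Ex X'(0)^2$.

On a unit interval in $[b,L-b]$, apply the Gaussian tail bound on a grid of spacing about $\Delta^3$. Between grid points use $|e(t)-e(s)|\le|t-s|^{1/2}\|e'\|_{L^2}$ and Markov's inequality. This gives, uniformly in the interval and in $L$,
\begin{equation}
\Pr(\sup|e|>\Delta)\le C\Delta^{-3}\exp(-c\Delta^{-2\eta})+C\Delta\longrightarrow0 .
\label{eq:sup}
\end{equation}

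\emph{Regular spikes.} Put $\ell=\theta$ for model (\ref{eq:cross}) and $\ell=-F(\theta)$ for model (\ref{eq:IF}). Bulinskaya's lemma \cite{CL} says that a $C^1$ process with bounded one-point densities almost surely has no time at which $J=\ell$ and $J'=0$.

For $R\ge1$, call a spike $t$ \emph{$R$-regular} if $t-t^-\le R$ and one of the following holds.
\begin{itemize}
\item[(i)] $J(t)=\ell$, and $|J'|\ge1/R$ on $[t-1/R,t+1/R]$.
\item[(ii)] The solution $V$ of Eq.~(\ref{eq:IF}), continued past threshold, is defined on $[t-1/R,t+1/R]$ and has $|V'|\ge1/R$ there. For each $\Delta\le1/R$, changing its starting time and its input by at most $\Delta$ changes it by at most $R\Delta$ on that interval.
\end{itemize}
Every spike is $R$-regular for all large $R$. For model (\ref{eq:cross}), (i) applies. For model (\ref{eq:IF}), we have $V'(t)=J(t)-\ell$. If this vanishes, (i) applies. Otherwise (ii) applies, by continuity and Gronwall's inequality. So the density of spikes that are not $R$-regular tends to zero as $R\to\infty$.

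\emph{The description.} Let $\Delta\le1/R$ and suppose that $S$ and $Y$ are known. First give the counts in coarse bins of size $1/R$, at cost $O_R(L)$. Then take the spikes in order and label each as type (i), type (ii), or exceptional. A spike $t$ is exceptional if it is not $R$-regular, if $[t-R-1,t+1]\not\subset[b,L-b]$, or if $|e|>\Delta$ somewhere on $[t-R-1,t+1]$. Name the $\Delta$-bin of an exceptional spike outright, at cost at most $\log(2+1/\Delta)$.

For any other spike $t$, its coarse bin and the $\Delta$-bin of $t^-$ are already known. Inside the coarse bin form the set $\{s:|\hat J(s)-\ell|\le\Delta\}$ for type (i), or $\{s:|\hat V(s)-\theta|\le R\Delta\}$ for type (ii). Here $\hat V$ is driven by $\hat J$ and starts from $0$ a time $\tau$ after the left end of the bin of $t^-$. This set contains $t$ and lies within $2R^2\Delta$ of $t$. Naming the bin of $t$ therefore costs at most $\log(4R^2+2)$.

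The expected number of exceptional spikes per unit time tends to zero when $L\to\infty$, $\Delta\to0$, and $R\to\infty$, in that order. For the third kind this follows from Eq.~(\ref{eq:sup}), because the counts in unit intervals are identically distributed and integrable. Finally,
\begin{equation*}
H[\NN^\Delta_L|S]\le I[X;Y]+H[\NN^\Delta_L|S,Y],
\end{equation*}
since $Y$ is conditionally independent of $(S,Z)$ given $X$. With Eq.~(\ref{eq:channel}) this bounds the upper slope by $(1+\eta)|A|$. Let $\eta\to0$. \qed

\section{Nonlinear neurons}
\label{app:nonlinear}

We prove the lower bound in Theorem \ref{thm:main}(b). Fix $B<\mu/2$ and $c>0$, and put $A_0=\{|\xi|\le B: f(\xi)\ge c\}$. It suffices to bound the lower slope by $|A_0|$, which we may assume positive. In this appendix choose the unit of time so that $2B<1<\mu$. Split off $X_1$ with spectral density $c\mathbf 1_{A_0}$, as in Eq.~(\ref{eq:split}).

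Let $x^{(n)}$ be the sequence $x^{(n)}_k=\lfloor2^nX_1(k)\rfloor$, $k\in\Zint$. Geiger and Koch \cite{GK} proved that a stationary Gaussian sequence, quantized with step $1/m$, has entropy rate $(a+o(1))\log m$. Here $a$ is the measure of the subset of $[-1/2,1/2]$ on which its spectral density is positive. Thus
\begin{equation}
h(x^{(p)}|\GG)=h(x^{(p)})=(|A_0|+o(1))\,p\log2 .
\label{eq:GK}
\end{equation}

Let $\Delta=2^{-p}$, and let $\NN$ be the two-sided sequence of $\Delta$-counts, grouped by unit intervals. For $0\le n<p$ put
\begin{equation*}
\mathcal F=\sigma(x^{(n)},\NN,\GG),\qquad e_{n,p}=H[x_0^{(n+1)}|\mathcal F]\le\log2 .
\end{equation*}
We claim that $e_{n,p}\to0$ as $p-n\to\infty$, uniformly in $n$. Given the claim, Eq.~(\ref{eq:chain}) yields
\begin{equation*}
h(x^{(p)}|\GG)\le h(\Delta|\GG)+H[x_0^{(0)}]+\sum_{n<p}e_{n,p}=h(\Delta|\GG)+o(p).
\end{equation*}
Equations (\ref{eq:split}) and (\ref{eq:GK}) then finish the proof.

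To prove the claim, fix any sequence of pairs with $p-n\to\infty$. Let $(\tilde X_1,\tilde Z)$ be a conditionally independent copy of $(X_1,Z)$ given $\mathcal F$. With $\tilde J=\tilde X_1+X_2+S$, the pair $(\tilde J,\tilde Z)$ has the law of $(J,Z)$ and so obeys Eq.~(\ref{eq:IF}). Set $D=2^n(X_1-\tilde X_1)$.

We have $|D(k)|\le1$ at the integers. Take $\varphi$ whose Fourier transform is smooth, equals $1$ on $[-B,B]$, and is supported in $(-1/2,1/2)$. The sampling formula $D(z)=\sum_kD(k)\varphi(z-k)$ shows that $D$ is entire and
\begin{equation}
|D(z)|\le Ce^{\pi|\operatorname{Im}z|},
\label{eq:type}
\end{equation}
with a deterministic $C$. Such functions form a compact set under locally uniform convergence.

Number the spikes of both trains from the origin. Then $t_k$ and $\tilde t_k$ lie in the same bin. On $O_k=[t_{k-1}+\tau+\Delta,\,t_k-\Delta]$ the voltage difference $y=V-\tilde V$ satisfies
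\begin{equation*}
y'=\kappa(s)y+2^{-n}D,
\end{equation*}
where $|\kappa|$ is at most the Lipschitz constant of $F$ on the range of the two voltages. At both ends of $O_k$ we have $|y|\le2\Delta(\sup|V'|+\sup|\tilde V'|)$, the suprema being over the $k$th integration periods. The integrating factor is bounded above and below by positive quantities. Hence the positive and negative parts of $D$ satisfy
\begin{equation}
\int_{O_k}D^{\pm}\le C_k\Bigl(\int_{O_k}D^{\mp}+2^{n-p}\Bigr).
\label{eq:signs}
\end{equation}
The random constant $C_k$ depends only on the lengths of the two integration periods and on the suprema of the voltages and their derivatives there. Each of these has a fixed law, so $C_k$ is tight along the sequence.

By Prokhorov's and Skorokhod's theorems, every subsequence has a further subsequence along which $(D,(t_k),(C_k))$ can be taken to converge almost surely. In the limit, Eq.~(\ref{eq:signs}) shows that on each interval $(t_{k-1}+\tau,t_k)$ the function $D$ either vanishes identically or takes both signs. By the ergodic theorem it has at least $(2\mu-o(1))\rho$ zeros in $|z|\le\rho$.

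If $D\not\equiv0$ and $n_D(\rho)$ counts those zeros, Jensen's formula and Eq.~(\ref{eq:type}) give $\int_1^Rn_D(\rho)\,d\rho/\rho\le2R+O(\log R)$. This is impossible, since $\mu>1$. So every limit is zero, and $D(0)\to0$ in probability.

For any $\eta>0$, the digits $x_0^{(n+1)}$ and $\tilde x_0^{(n+1)}$ agree unless $|D(0)|>\eta$ or $2^nX_1(0)$ is within $\eta$ of $\frac12\Zint$. The latter event has probability $O(\eta)$ uniformly in $n\ge0$, since $X_1(0)$ is a fixed nondegenerate Gaussian. Thus the digits agree with probability tending to one. Given $\mathcal F$ they are independent and take at most two values. Fano's inequality now gives $e_{n,p}\to0$. \qed

\section{Dimension per unit time}
\label{app:dim}

From here through App.~\ref{app:gp} we use the unit of time chosen in Sec.~\ref{sec:alias}, and $L$ is an integer. We recall the standard trace on stationary random operators; cf.\ Ref.~\cite{AL}.

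We work on probability spaces that carry $Z$, possibly with further randomness, and are stationary under integer shifts. A random operator acting on or between $\ell^2(\Zint)$ and $\ell^2(Z)$ is \emph{covariant} if its matrix shifts with the underlying randomness and its norm has a deterministic bound. Operators on $\PW$ are extended by zero on its orthogonal complement. For a covariant operator on one of the two spaces, put
\begin{equation*}
\langle M\rangle=\Ex\sum_{s\in[0,1)}M(s,s).
\end{equation*}
Stationarity gives the mass transport identity
\begin{equation}
\Ex\sum_{s\in[0,1)}\sum_t\Phi(s,t)=\Ex\sum_{t\in[0,1)}\sum_s\Phi(s,t)
\label{eq:mtp}
\end{equation}
for shift-covariant $\Phi$ that is nonnegative or absolutely summable in this sense. In particular $\langle M_1M_2\rangle=\langle M_2M_1\rangle$. The norm $\|M\|_2=\langle M^*M\rangle^{1/2}$ satisfies $\|M_1M_2\|_2\le\|M_1\|\,\|M_2\|_2$.

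For a closed subspace $E$ with covariant projection $P_E$, put $\dim E=\langle P_E\rangle$. Then $\dim\ell^2(Z)=\mu$, $\dim\PW=|A_0|$, and $r=\dim\PW-\dim W$. We need three facts.
\begin{itemize}
\item[(D1)] Nested subspaces of equal dimension coincide almost surely. Indeed, the difference of their projections is a projection with zero diagonal.
\item[(D2)] $\dim\overline{ME}=\dim E-\dim(E\cap\ker M)$. To see this, apply the trace identity to the partial isometry in the polar decomposition of $MP_E$.
\item[(D3)] Let $M\ge0$ be covariant on $\ell^2(Z)$, and let $M_L$ be its compression to $Z\cap[0,L)$. Then $L^{-1}\Ex\operatorname{tr}\phi(M_L)\to\langle\phi(M)\rangle$ for continuous $\phi$. Indeed, dominated convergence gives $\Ex\sum_{s\in[0,L),\,t\notin[0,L)}|M(s,t)|^2=o(L)$. This proves the assertion for polynomials, and uniform approximation gives the rest.
\end{itemize}

Since spikes can cluster, sampling needs weights to be bounded. For $t\in Z\cap[n,n+1)$ put $w_t=\#(Z\cap[n,n+1))^{-1/2}$. For $U\in\PW$ put
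\begin{equation*}
|U|_n=\sup_{m\ge0}\ \sup_{t\in[n,n+1]}|U^{(m)}(t)| .
\end{equation*}
On a unit interval, $\sup|g|^2\le2\int(|g|^2+|g'|^2)$. Also $\|U^{(m)}\|\le2^{-m}\|U\|$. Summing over $m$ and $n$ gives
\begin{equation}
\sum_{t\in Z}w_t^2\,|U|_{\lfloor t\rfloor}^2\le\sum_n|U|_n^2\le4\|U\|^2 .
\label{eq:bessel}
\end{equation}
In particular $U\mapsto(w_tU(t))_{t\in Z}$ is covariant, with kernel $W$ in $\PW$. By (D2) its closed range has dimension $r$, so $r\le\min(\mu,|A_0|)$.

\section{Independent samples cost entropy}
\label{app:lower}

We prove Proposition \ref{prop:lower}. Let $G$ be a stationary Gaussian process with spectral density $\mathbf 1_{A_0}$. Take $X_1=cG$ for the crossing neuron and $X_1=c(G'+\lambda G)$ for the linear neuron. For small $c>0$ the spectral density of $X_1$ is at most $f$. So we may realize Eq.~(\ref{eq:split}) with $G$ independent of $\GG$.

For the linear neuron, Eq.~(\ref{eq:IF}) reads $\int_{t^-}^te^{-\lambda(t-s)}J(s)\,ds=\theta$. In both models the spike condition is therefore $\Psi(t^-,t)=0$, where
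\begin{equation*}
\Psi(s,t)=G(t)-a(t-s)G(s)-\gamma(s,t).
\end{equation*}
Here $\gamma$ is a $\GG$-measurable $C^1$ function. We have $a=0$ for the crossing neuron and $a(u)=e^{-\lambda u}$ for the linear one.

Put $\omega_t=\min(w_t,w_{t^-})\le1$ and define $K:\PW\to\ell^2(Z)$ by
\begin{equation*}
(KU)_t=\omega_t\bigl(U(t)-a(t-t^-)U(t^-)\bigr).
\end{equation*}
It is covariant by Eq.~(\ref{eq:bessel}). If $KU=0$, then $|U(t)|\le|U(t^-)|$ at every spike. Since $U$ tends to zero at $-\infty$, it vanishes on $Z$. Hence the kernel of $K$ in $\PW$ is $W$, and its closed range has dimension $r$.

Let $\Delta=2^{-n}$, and let $\hat t$ be the left end of the bin of $t$. Define $\hat K$ as $K$, with the same weights but with $\hat t,\hat t^-$ in place of $t,t^-$. By Eq.~(\ref{eq:bessel}), $\|\hat K-K\|\le C\Delta$.

Call $t$ \emph{$R$-good} if $t-t^-\le R$ and $|\partial_1\Psi|+|\partial_2\Psi|\le R$ on $[t^--1,t^-]\times[t-1,t]$. The density $\beta_R$ of spikes that are not $R$-good tends to zero as $R\to\infty$. Let $\mathcal K$ be the set of $R$-good spikes in $[R,L)$. Let $\mathbf C$ consist of $\NN^\Delta_L$ together with a mark on each spike saying whether it belongs to $\mathcal K$. Then
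\begin{equation*}
H[\mathbf C|\GG]\le H[\NN^\Delta_L|\GG]+\mu L\log2 .
\end{equation*}

A value of $\mathbf C$ determines $\hat t$, $\hat t^-$, and $\omega_t$ for all $t\in\mathcal K$. It can occur only if $|\omega_t\Psi(\hat t^-,\hat t)|\le R\Delta$ for all these $t$. For a fixed value of $\mathbf C$, and conditionally on $\GG$ alone, the numbers $\omega_t\Psi(\hat t^-,\hat t)$ form a Gaussian vector. Its covariance is $\Sigma=\hat K_{\mathcal K}\hat K_{\mathcal K}^*$, where the subscript selects rows.

A Gaussian vector $\zeta\in\mathbb R^k$ with covariance $\Sigma$ and any mean satisfies
\begin{equation*}
\Pr(\max_j|\zeta_j|\le\rho)\le e^{k/2}\,\Ex e^{-|\zeta|^2/2\rho^2}\le e^{k/2}\det(1+\rho^{-2}\Sigma)^{-1/2}.
\end{equation*}
Applying this to the conditional probability of each value of $\mathbf C$, we get
\begin{equation}
H[\NN^\Delta_L|\GG]\ge\tfrac12\Ex\log\det\bigl(1+(R\Delta)^{-2}\Sigma\bigr)-2\mu L .
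\label{eq:det}
\end{equation}

Fix $\delta>0$, and let $\nu_L$ count the eigenvalues of $(KK^*)_L$ above $\delta^2$. Deleting a row lowers the number of singular values above $\delta$ by at most one. So, once $C\Delta\le\delta/2$, the operator $\hat K_{\mathcal K}$ has at least $\nu_L-\#((Z\cap[0,L))\setminus\mathcal K)$ singular values above $\delta/2$. Each contributes at least $\log(\delta/2R\Delta)$ to the first term of Eq.~(\ref{eq:det}). By (D3),
\begin{equation*}
\liminf_{\Delta\to0}\frac{h(\Delta|\GG)}{\lD}\ge\bigl\langle\mathbf 1_{(\delta^2,\infty)}(KK^*)\bigr\rangle-\beta_R .
\end{equation*}
The right side tends to $r$ as $\delta\to0$ and $R\to\infty$. \qed

\section{The general position theorem}
\label{app:gp}

We prove Theorem \ref{thm:gp}. Since $r<|A_0|$, the space $W$ is nonzero with positive probability. That event is invariant under all time shifts, so it has probability one.

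The members of $W$ are entire functions. For each $t\in Z$ there is therefore a least integer $m_t\ge1$ such that $U^{(m_t)}(t)\ne0$ for some $U\in W$. Define operators from $\PW$ to $\ell^2(Z)$ by
\begin{equation*}
(TU)_t=w_tU^{(m_t-1)}(t),\qquad(\dot TU)_t=w_tU^{(m_t)}(t).
\end{equation*}
Both have norm at most $2$, by Eq.~(\ref{eq:bessel}). Let $E$ be the closed range of $T$. Since $TW=0$, (D2) gives
\begin{equation}
\dim E\le r<\mu .
\label{eq:dimE}
\end{equation}

Put $Q=1-P_E$ and $\Gamma=\dot TP_W\dot T^*$. These are positive semidefinite, and they are real matrices because $A_0$ is symmetric. By the choice of $m_t$, we have $\Gamma(t,t)>0$. Form their entrywise product
\begin{equation*}
M(s,t)=Q(s,t)\Gamma(s,t),\qquad\TT=\ker M .
\end{equation*}
The Cauchy--Schwarz inequality gives $\sum_t|M(s,t)|\le4$, so $M$ is covariant with $\|M\|\le4$. By Schur's product theorem $M\ge0$. All these objects are functions of $Z$ alone.

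The space $\TT$ consists of the directions in which the spikes are permitted to move. The theorem follows from Eq.~(\ref{eq:dimE}) and the next two lemmas.

\begin{lemma}
$\limsup_{\Delta\to0}h(\Delta)/\lD\le\dim\TT$.
\end{lemma}

\begin{proof}
\emph{Step 1: resampling moves spikes along $\TT$.} Let $\Delta=2^{-n}$, and let $\mathcal B_n$ be generated by all the $\Delta$-counts on the line. These $\sigma$-fields increase to $\sigma(Z)$. Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal B_n$. The pair $(Z,Z')$ is stationary under integer shifts. Match the points $t\in Z$ and $t'\in Z'$ in order within each bin. Put $u_t=(t'-t)/\Delta\in(-1,1)$, and let $D_u$ be multiplication by $u$. We claim that
\begin{equation}
e_n:=\Ex\sum_{s\in[0,1)}\sum_tu_sM(s,t)u_t\longrightarrow0 .
\label{eq:en}
\end{equation}
By the trace identity, $e_n=\langle D_u\Gamma D_uQ\rangle=\|QD_u\dot TP_W\|_2^2$.

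Let $W'$ and $m'$ be the objects $W$ and $m$ for $Z'$. Using the orders of $Z$ at the points of $Z'$, define $(T'U)_t=w_tU^{(m_t-1)}(t')$. Taylor's formula and Eq.~(\ref{eq:bessel}) give
\begin{equation*}
\|T'-T-\Delta D_u\dot T\|\le\Delta^2 .
\end{equation*}
Let $P'$ project onto $W'\cap\ker T'$. Since $QT=0$ and $T'P'=0$, we have $Q(T'-T)P'=0$. Therefore $\|QD_u\dot TP'\|\le\Delta$, and
\begin{equation}
\sqrt{e_n}\le\Delta+2\|P_W-P_{W'}\|_2+2\|P_{W'}-P'\|_2 .
\label{eq:three}
\end{equation}
Conditional independence and martingale convergence give
\begin{equation*}
\|P_W-P_{W'}\|_2^2=2\,\Ex\bigl\|P_W\delta_0-\Ex[P_W\delta_0|\mathcal B_n]\bigr\|^2\longrightarrow0 .
\end{equation*}

By (D2), $\|P_{W'}-P'\|_2^2=\dim\overline{T'W'}$. Vectors in $T'W'$ vanish wherever $m'_{t'}=m_t$. So this dimension is at most the density of $\{t:m'_{t'}\ne m_t\}$. The ordered list $(m_t)_{t\in Z\cap[0,1)}$ is a countably valued function of $Z$. By martingale convergence it agrees with the list for $Z'$ with probability tending to one. Its length is integrable, so the density in question tends to zero. All three terms in Eq.~(\ref{eq:three}) vanish in the limit, which proves Eq.~(\ref{eq:en}).

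\emph{Step 2: entropy across $j$ scales.} Write $h_n=h(2^{-n})$ and fix $j\ge1$. By Eq.~(\ref{eq:chain}), $h_{n+j}-h_n$ is the entropy rate of the $2^{-n-j}$-counts of $Z'$ given $\mathcal B_n$. By conditional independence we may condition on all of $Z$ instead.

Let $N=\#(Z\cap[0,L))$. For each of these spikes, choose an independent uniform point $t''$ in the $2^{-n-j}$-bin of $t'$, and put $v_t=(t''-t)/\Delta$. Then $|v_t|\le1$ and $|v_t-u_t|\le2^{-j}$. Given $Z$, the entropy of the list of these fine bins equals $Nj\log2$ plus the differential entropy of $v$.

Bound the latter by its cross entropy against the centered Gaussian with inverse covariance $1+4^jM_L$. Since
\begin{equation*}
v^{\mathsf T}(1+4^jM_L)v\le9N+2\cdot4^j\,u^{\mathsf T}M_Lu ,
\end{equation*}
the conditional entropy of the fine counts in $[0,L)$ is at most
\begin{equation*}
\Ex\Bigl[6N+4^j\,u^{\mathsf T}M_Lu-\tfrac12\log\det(4^{-j}+M_L)\Bigr].
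\end{equation*}
The absolute row sums of $M$ are bounded, so $L^{-1}\Ex\,u^{\mathsf T}M_Lu\to e_n$ by dominated convergence. With (D3) we obtain
\begin{equation*}
h_{n+j}-h_n\le6\mu+4^je_n-\tfrac12\bigl\langle\log(4^{-j}+M)\bigr\rangle .
\end{equation*}
Sum over scales and use Eq.~(\ref{eq:en}):
\begin{equation*}
\limsup_{n\to\infty}\frac{h_n}{n\log2}\le\frac{6\mu}{j\log2}+\Bigl\langle\frac{-\log(4^{-j}+M)}{j\log4}\Bigr\rangle .
\end{equation*}
The functions $-\log(4^{-j}+x)/(j\log4)$ are uniformly bounded on $[0,4]$ and converge to $\mathbf 1_{\{0\}}(x)$. So the right side tends to $\dim\ker M$ as $j\to\infty$.
\end{proof}

\begin{lemma}
$\dim\TT<\dim E$.
\end{lemma}

\begin{proof}
\emph{Step 1: finite classes.} Write $s\sim t$ if $\Gamma(s,t)^2=\Gamma(s,s)\Gamma(t,t)$. Since $\Gamma$ is the Gram matrix of nonzero vectors, this says that two of the vectors are parallel, and it is an equivalence relation. On the class of $s$,
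\begin{equation*}
\sum_{t\sim s}\Gamma(t,t)=\sum_{t\sim s}\frac{\Gamma(s,t)^2}{\Gamma(s,s)}<\infty .
\end{equation*}
Each class therefore has a leftmost point maximizing $\Gamma(t,t)$. Let every spike send unit mass to that point of its class. By Eq.~(\ref{eq:mtp}) the expected mass received in $[0,1)$ is $\mu<\infty$. Hence almost surely all classes are finite.

\emph{Step 2: two embeddings of $\TT$.} Given $Z$, let $g_1,g_2$ be independent centered real Gaussian fields on $Z$ with covariance $\Gamma$. The enlarged system is stationary under integer shifts. If $u\in\TT$ is real and determined by $Z$, then the pointwise product $g_ku$ lies in $\ell^2(Z)$ almost surely, and
\begin{equation*}
\Ex\bigl[\|Q(g_ku)\|^2\,\big|\,Z\bigr]=u^{\mathsf T}Mu=0 .
\end{equation*}
Thus $g_ku\in E$ almost surely. Apply this to the countably many real vectors $u=P_\TT\delta_s$, whose span is dense in $\TT$.

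Put $g=g_1+ig_2$, which almost surely vanishes nowhere. Put $\Lambda=1/(1+|g|)$ and $z=\Lambda g$. Multiplication by $\Lambda$, by $z$, or by $\bar z$ is a bounded injective covariant operator. By (D2), the space $\tilde E=\overline{\Lambda E}$ has the same dimension as $E$. By continuity,
\begin{equation*}
z\TT\subset\tilde E,\qquad\bar z\TT\subset\tilde E .
\end{equation*}
Another application of (D2) gives $\dim\TT\le\dim E$.

\emph{Step 3: equality is impossible.} Suppose that $\dim\TT=\dim E$. By (D1) and (D2), both $z\TT$ and $\bar z\TT$ are dense in $\tilde E$. So the unitary operator of multiplication by $\bar z/z=\bar g/g$ maps $\tilde E$ onto itself, and commutes with $P_{\tilde E}$. Consequently $P_{\tilde E}(s,t)=0$ unless
\begin{equation*}
g_1(s)g_2(t)=g_2(s)g_1(t).
\end{equation*}
If $s\not\sim t$, the four Gaussian variables here have a joint density given $Z$, and this event is null. Hence $1-P_{\tilde E}$ is block diagonal over the finite classes of Step 1.

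Since $\dim\tilde E<\mu$, this projection is nonzero with positive probability. On that event there is a finitely supported vector $a\ne0$ orthogonal to $\Lambda E$. That is,
\begin{equation*}
\sum_t\bar a_t\Lambda_tw_t\,U^{(m_t-1)}(t)=0\quad\text{for all }U\in\PW .
\end{equation*}
The entire function $\sum_t\bar a_t\Lambda_tw_t(2\pi i\xi)^{m_t-1}e^{2\pi i\xi t}$ then vanishes for almost every $\xi\in A_0$, and so identically. Exponentials with distinct frequencies are linearly independent over the polynomials. Hence $a=0$, a contradiction.
\end{proof}

\section{Weak broadband noise}
\label{app:floor}

We prove Theorem \ref{thm:floor}. Write $d=\min(\mu,|A_{\rm s}|)$ and $\rho=\max(\Delta,\epsilon)$. By Rice's formula \cite{CL}, the rate $\mu_\epsilon$ of $Z_\epsilon$ tends to $\mu\in(0,\infty)$.

\emph{Matching.} Fix $R\ge1$. Call $t\in Z_0$ \emph{matched} if three conditions hold: it is at least $2/R$ from the other points of $Z_0$; $|X_{\rm s}'|+|X_{\rm n}'|\le R$ on $[t-1,t+1]$; and $Z_\epsilon$ has a point within $R\epsilon$ of $t$. The first such point is its \emph{partner}. For small $\epsilon$, partners are distinct.

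By Bulinskaya's lemma, $X_{\rm s}'(t)>0$ at every $t\in Z_0$. The implicit function theorem then gives, for all small $\epsilon$, a point of $Z_\epsilon$ within $(1+|X_{\rm n}(t)|/X_{\rm s}'(t))\epsilon$ of $t$. So the density of unmatched points of $Z_0$ tends to zero when $\epsilon\to0$ and then $R\to\infty$. Since $\mu_\epsilon\to\mu$, the same holds for the points of $Z_\epsilon$ that are not partners.

\emph{Resolution $\rho$.} Either $\rho$-binned train can be described from the other. State which spikes are paired and give their bin offsets, at cost $O_R(1)$ per spike. Then describe the unpaired spikes, whose entropy is bounded by Eq.~(\ref{eq:MM}) with their density in place of $\mu$. Both conditional entropy rates are thus $o(\log(1/\rho))$. Since $Z_0$ is a function of $X_{\rm s}$, Theorem \ref{thm:main}(a) gives
\begin{equation}
h_\epsilon(\rho)=(d+o(1))\log(1/\rho),\qquad h_\epsilon(\rho|X_{\rm s})=o(\log(1/\rho)).
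\label{eq:rho}
\end{equation}
This proves the theorem for $\Delta\ge\epsilon$.

\emph{Finer resolutions.} Let $\Delta<\epsilon$. Mark the partners in $Z_\epsilon$, at cost at most $\log2$ per spike. For small $\epsilon$, the left ends $\hat t$ of their bins are at least $1/R$ apart and satisfy
\begin{equation*}
|X_{\rm s}(\hat t)+\epsilon X_{\rm n}(\hat t)-\theta|\le R\Delta .
\end{equation*}
Ingham's inequality \cite{Ingham} states that, for points $s_k$ at least $1/R$ apart,
\begin{equation*}
\int_{-R}^R\Bigl|\sum_ka_ke^{2\pi i\xi s_k}\Bigr|^2d\xi\ge c_R\sum_k|a_k|^2
\end{equation*}
with $c_R>0$. The spectral density of $X_{\rm n}$ is bounded below on $[-R,R]$. So the eigenvalues of the covariance matrix of the values $X_{\rm n}(\hat t)$ are bounded below by a positive constant depending only on $R$.

Given $X_{\rm s}$, any particular list of counts and marks with $k$ marked spikes therefore has probability at most $(C_R\Delta/\epsilon)^k$. Take logarithms and expectations, pass to the limit, and then let $R\to\infty$. This gives
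\begin{equation*}
h_\epsilon(\Delta|X_{\rm s})\ge\mu\log(\epsilon/\Delta)-o(\lD).
\end{equation*}
Equations (\ref{eq:refine}) and (\ref{eq:rho}) give the matching upper bound, and also
\begin{equation*}
h_\epsilon(\Delta)\le d\log(1/\epsilon)+\mu\log(\epsilon/\Delta)+o(\lD).
\end{equation*}
Subtracting, $i_\epsilon(\Delta)\le d\log(1/\epsilon)+o(\lD)$.

Conversely, Eq.~(\ref{eq:refine}) gives $H[\NN^\epsilon_L|\NN^\Delta_L]\le\mu_\epsilon L\log3$. Hence $i_\epsilon(\Delta)\ge i_\epsilon(\epsilon)-\mu_\epsilon\log3$, and Eq.~(\ref{eq:rho}) completes the proof. \qed

\end{document}
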